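\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{net}{Network}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\title{The Size and Depth of Sorting Networks\\ under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sorting Networks under Partial Information}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Known inequalities between the inputs of a comparator network can be used to save comparators, as in the pairwise merger of Karpi\'nski and Piotr\'ow. We determine the cost of sorting under every such set of inequalities, up to an absolute constant factor. For an element $x$ of a finite poset, let $r(x)$ be one plus the number of elements incomparable with $x$, and let $R=\sum_x\log_2 r(x)$. Networks that sort all inputs consistent with the poset have minimum size $\Theta(R)$ and minimum depth $\Theta(\max_x\log r(x))$, and one network attains both bounds. The lower bound on size is $(1/2-o(1))R$ when the average of $\log r(x)$ tends to infinity, and the constant $1/2$ is best possible. For posets covered by two chains we find the minimum size of a $k$-selection network up to an additive $O(k)$. In particular, the merger of Karpi\'nski and Piotr\'ow is within $1.23k$ comparators of the optimum.
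\end{abstract}

\section{Introduction}

Most parts of a sorting or selection network receive data about which something is already known. Batcher's merger \cite{batcher} receives two sorted sequences. The merger in a pairwise network \cite{parberry,codish} knows in addition that one sequence dominates the other. Karpi\'nski and Piotr\'ow \cite{kp}, looking for small encodings of cardinality constraints, used these inequalities to reduce the pairwise merger from $k\log k-k+1$ comparators to $\frac12k\log k$. Their construction suggests a general question: if the input is known to obey a partial order $P$, how many comparators are still needed?

For adaptive algorithms this is the classical problem of \emph{sorting under partial information}, studied by Fredman \cite{fredman}. Kahn and Saks \cite{ks} proved that the answer is $\Theta(\log e(P))$, where $e(P)$ is the number of linear extensions, and efficient algorithms now attain this bound \cite{kk,cardinal,haeupler}. For networks, $\log e(P)$ is the wrong quantity. It is linear for two sorted lists, whereas Miltersen, Paterson and Tarui \cite{mpt} showed that a network merging lists of lengths $m\le m'$ needs $\frac12(m+m')\log(m+1)-O(m)$ comparators. Their result sharpened bounds of Floyd (see \cite{knuth}) and of Yao and Yao \cite{yy}. With no information at all, the answer is $\Theta(n\log n)$ \cite{aks}. Networks for arbitrary sets of inputs appear in Harder's computation of optimal small sorting networks \cite{harder}, but we know of no earlier tight bound for arbitrary posets.

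In this paper we prove a counterpart of the Kahn--Saks theorem for networks. Let $r(x)$ be the number of positions that $x$ can take in a linear extension of $P$. For every finite poset, the minimum size of a network sorting the inputs consistent with $P$ is
\[
  \Theta(R(P)),\qquad\text{where } R(P)=\sum_{x\in P}\log r(x),
\]
and this size is attained together with optimal depth $\Theta(\max_x\log r(x))$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Up to constants, then, the cost depends only on the degree sequence of the incomparability graph. The upper bound uses the AKS network, so its constant is large. The lower bound has the best possible leading constant, $1/2$. It also holds, with other constants, for min/max circuits and for CNF formulas that compute a unary count by unit propagation. For posets covered by two chains we solve the selection problem too, up to an additive $O(k)$ and without AKS (Theorem \ref{thm:two}).

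The link between network size and entropy comes from Pippenger and Valiant \cite{pv} and from \cite{mpt}. The main new step is a theorem about posets (Theorem \ref{thm:entropy}): every poset has a random linear extension in which the position of $x$ has entropy $\log r(x)$, up to a doubly logarithmic loss on average over $x$. The uniform distribution fails here, since for two disjoint equal chains it gives only about half as much. The closest results we know are those of Aires and Kahn \cite{ak}, who show that a large $\max_x r(x)$ forces some position to have large variance under the uniform distribution, and of Fox, Pach and T\'oth \cite{fpt}, who find one large pair of mutually incomparable sets when incomparabilities are dense. We need almost all elements to move at once, each on its own scale.

Section 2 fixes the notation and Section 3 recalls two known tools. Section 4 gives the construction and Section 5 the lower bound. Section 6 treats selection from two chains, and Section 7 turns to CNF encodings.

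\section{Preliminaries}

Logarithms are binary and $H$ denotes Shannon entropy. Let $(P,\preceq)$ be a poset with $n$ elements. We write $\dn x=\{y:y\preceq x\}$ and $\up x=\{y:x\preceq y\}$. An \emph{ideal} is a set that contains $\dn x$ whenever it contains $x$. A \emph{linear extension} $L$ is a listing of $P$ in which $x$ comes before $y$ whenever $x\prec y$. The position of $x$ in it is $L(x)$.

\begin{definition}[range]
The range $r(x)$ is one plus the number of elements incomparable with $x$. We put $R=R(P)=\sum_x\log r(x)$ and $\Delta=\max_x r(x)$.
\end{definition}

The possible values of $L(x)$ are exactly the $r(x)$ consecutive integers starting at $|\dn x|$. To attain them, list the predecessors of $x$, then the elements incomparable with it, then its successors, and insert $x$ anywhere in the middle part.

An element of range 1 is \emph{fixed}. Deleting the fixed elements preserves all other ranges and shifts each position by an amount independent of $L$. We denote the number of elements that are not fixed by $n^*$, so $n^*\le R$.

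\begin{definition}[networks for a poset]
Let the input wires be the elements of $P$. An input is admissible if the key on $x$ is at least the key on $y$ whenever $x\prec y$. A comparator network is a $(P,k)$-selection network if, on every admissible input, its outputs $1,\dots,k$ carry the $k$ largest keys in nonincreasing order. For $k=n$ it is a $P$-sorting network.
\end{definition}

Size is the number of comparators and depth is the number of parallel layers. Fixed permutations of wires are free. When the wires are numbered along a linear extension, such permutations can be eliminated in the usual way \cite[Exercise 5.3.4--16]{knuth}.

The largest key has \emph{rank} 1. A linear extension $L$ stands for the input in which wire $x$ carries the key of rank $L(x)$. Every admissible input is the image of such an input under a nondecreasing map, and comparators commute with these maps. It is therefore enough to check a network on linear extensions.

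\begin{definition}[position entropy]
For a random linear extension $L$, let
\[
 \Phi(L)=\sum_{x\in P}H(L(x))=\sum_{j=1}^nH(L^{-1}(j)).
\]
\end{definition}

Both sums equal $-\sum_{x,j}p_{xj}\log p_{xj}$, where $p_{xj}=\Pr[L(x)=j]$. Clearly $\Phi(L)\le R$.

\section{Block sorters and the entropy bound}

The two lemmas in this section are known, and we prove them in the form needed later. The first uses the theorem of Ajtai, Koml\'os and Szemer\'edi \cite{aks} that $m$ keys can be sorted in depth $O(\log m)$ and size $O(m\log m)$. When the wires are numbered $1,\dots,n$, a key of rank $i$ on wire $j$ has \emph{displacement} $|i-j|$.

\begin{lemma}\label{lem:block}
For a set $X$ of wires and an integer $D\ge2$, there is a network $block\_sort(X,D)$ of size $O(|X|\log D)$ and depth $O(\log D)$ that sorts the keys on $X$ among themselves whenever each has displacement less than $D$.
\end{lemma}

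\begin{proof}
Cut $X$ into consecutive blocks of $2D$ wires, the last possibly shorter. With AKS networks, sort the unions of blocks $(1,2),(3,4),\dots$ and then those of blocks $(2,3),(4,5),\dots$, sorting an unpaired block alone. Replace the keys by 1 and 0 according to any threshold. Two keys in the wrong order are fewer than $2D$ places apart, so the unsorted stretch lies within two adjacent blocks. Sorting an interval does not enlarge this stretch, and one of the two rounds sorts it. \qed
\end{proof}

A \emph{min/max circuit} consists of binary min and max gates with unrestricted fan-out. A network of size $s$ is such a circuit with $2s$ gates.

\begin{lemma}[see \cite{pv,mpt}]\label{lem:paths}
Suppose a min/max circuit with $s$ gates outputs the keys of ranks $1,\dots,k$ on every linear extension of $P$. Then every random linear extension $L$ satisfies $\sum_{j\le k}H(L^{-1}(j))\le s$.
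\end{lemma}

\begin{proof}
Let $d_j(x)$ be the least number of gates on a path from input $x$ to output $j$. A uniform backward random walk from output $j$ ends at $x$ with probability at least $2^{-d_j(x)}$. Hence $\sum_x2^{-d_j(x)}\le1$, and Gibbs' inequality gives $H(L^{-1}(j))\le\mathbb E\,d_j(L^{-1}(j))$.

On input $L$, trace the key of rank $j$ back from output $j$ to input $L^{-1}(j)$. The $k$ paths carry different keys and so share no gate. Thus $\sum_jd_j(L^{-1}(j))\le s$. \qed
\end{proof}

\section{New sorting networks for posets}

We first sort the keys of large range and then admit keys of smaller and smaller range. A sparse grid of additional wires takes part in each step. The grid ensures that a key placed correctly among the participants is also close to its final wire.

Fixed keys can be sent directly to their outputs, so assume there are none. Then $n\le R$ and $\Delta\ge2$.

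\begin{net}[$poset\_sort^P$]\label{net:main}
Input: any admissible input, with the wires numbered $1,\dots,n$ along a linear extension.
\begin{enumerate}
\item Let $m_{-1}=1$ and $m_i=2^{2^i}$ for $i\ge0$. Let $g$ be least with $m_g\ge\Delta$.
\item Let $X_i$ be the set of wires $j$ such that $r(j)>m_i$ or $m_i$ divides $j$.
\item For $i=g,g-1,\dots,0$, apply $block\_sort(X_{i-1},m_i^2)$.
\end{enumerate}
\end{net}

\begin{lemma}\label{lem:grid}
Let $X$ contain all wires whose numbers are divisible by $m$. If the keys on $X$ are sorted among themselves and all other keys have displacement less than $m$, then every key has displacement less than $m^2$.
\end{lemma}

\begin{proof}
Fix $t$ and call the keys of rank at most $t$ large. Outside $X$, wires $j\le t-m+1$ hold large keys and wires $j\ge t+m$ do not. So the number of large keys outside $X$ differs from $|[1,t]\setminus X|$ by at most $m-1$. Consequently the number of large keys on $X$ differs from $|[1,t]\cap X|$ by at most $m-1$.

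These keys occupy an initial part of $X$, and any $m$ consecutive wires meet $X$. Hence a wire $j\in X$ holds a large key if $j\le t-m^2+1$, and does not if $j\ge t+m^2$. For a key of rank $i$ on $j\in X$, the choices $t=i-1$ and $t=i$ give $i-m^2<j<i+m^2$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Every finite poset $P$ has a $P$-sorting network of size $O(R)$ and depth $O(\log\Delta)$.
\end{theorem}

\begin{proof}
In Network \ref{net:main} we have $X_g\subseteq X_{g-1}\subseteq\dots\subseteq X_{-1}=\{1,\dots,n\}$. We claim that all displacements are less than $m_i^2$ before step $i$. This holds for $i=g$, since the key on wire $j$ starts with displacement less than $r(j)$. If it holds before step $i\ge1$, that step sorts $X_{i-1}$. The other wires are still untouched and have range at most $m_{i-1}$, so Lemma \ref{lem:grid} gives the claim for $i-1$. Step 0 then sorts all wires.

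Step $i$ has depth $O(2^i)$ and size $O(2^i|X_{i-1}|)$. The total depth is $O(2^g)=O(\log\Delta)$. Up to a constant factor, the total size is at most
\[
 n+\sum_{i\ge1}\frac{2^in}{m_{i-1}}+\sum_x\ \sum_{i\ge1:\ 2^{i-1}<\log r(x)}2^i=O(n+R)=O(R).
\]
\qed
\end{proof}

\section{Sizes of sorting networks for posets}

To show that Network \ref{net:main} is optimal, we prove that the trivial bound $\Phi(L)\le R$ can always be nearly attained.

\begin{theorem}\label{thm:entropy}
Every finite poset has a random linear extension $L$ with
\[
 \Phi(L)\ \ge\ \sum_x\bigl(\log r(x)-5\log\log(2r(x))-63\bigr).
\]
\end{theorem}

The first lemma reduces the task to finding two linear extensions that order most elements alike but place them far apart. We then cut the poset into windows whose sizes reflect the ranges, and cover most of each window by a few segments. The second extension is obtained from the first by carrying a few elements across each segment.

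\subsection{Interpolating between two extensions}

\begin{lemma}\label{lem:interp}
Let $L_0,L_1$ be linear extensions that order a set $X\subseteq P$ in the same way. For every $\tau\in[0,1]$ there is a linear extension $L_\tau$ such that
\[
 L_\tau(x)=\lfloor(1-\tau)L_0(x)+\tau L_1(x)\rfloor\qquad\text{for all }x\in X.
\]
\end{lemma}

\begin{proof}
The elements $x_1,\dots,x_q$ of $X$, in their common order, define gaps $0,\dots,q$, with gap $i$ following $x_i$. For $y\notin X$ and $e\in\{0,1\}$, let $g_e(y)$ be the gap containing $y$ in $L_e$. Let $a(y)$ and $b(y)$ be the smaller and the larger of $g_0(y),g_1(y)$. Both $a$ and $b$ are order-preserving. For $0\le i\le q+1$ put
\[
 N_e(i)=|\{y\notin X:g_e(y)<i\}|,\qquad N(i)=\lfloor(1-\tau)N_0(i)+\tau N_1(i)\rfloor .
\]
Give gap $i$ the capacity $N(i+1)-N(i)\ge0$. The capacities add up to $n-q$.

We want to fill the gaps exactly, sending each $y\notin X$ to a gap $g(y)\in[a(y),b(y)]$. Since the allowed sets are intervals, Hall's condition needs checking only for intervals $[i,j]$. The number $c$ of elements with $[a(y),b(y)]\subseteq[i,j]$ is at most $N_e(j+1)-N_e(i)$ for both values of $e$. As $c$ is an integer, $c\le N(j+1)-N(i)$. So an assignment exists.

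Choose one that maximizes $\sum_yg(y)L_0(y)$. If $y\prec z$ and $g(y)>g(z)$, then
\[
 a(y)\le a(z)\le g(z)<g(y)\le b(y)\le b(z),
\]
so exchanging the gaps of $y$ and $z$ is allowed and increases the sum. Hence $g$ is order-preserving. List each gap in the order of $L_0$. Relations between $y$ and elements of $X$ are respected, because $g(y)$ lies between $g_0(y)$ and $g_1(y)$. Finally, $x_i$ has position $i+N(i)$, while $L_e(x_i)=i+N_e(i)$. \qed
\end{proof}

Let $\tau$ be uniform in $[0,1]$. For $x\in X$ with $L_0(x)\ne L_1(x)$, the position $L_\tau(x)$ is then uniform on $|L_0(x)-L_1(x)|$ values, so
\begin{equation}\label{eq:spread}
 H(L_\tau(x))=\log|L_0(x)-L_1(x)|.
\end{equation}

\subsection{Windows}

List $P$ as $z_1,\dots,z_n$ in nondecreasing order of $|\dn z|$. This is a linear extension. Put $\rho(z_j)=j+1-|\dn z_j|$, which is one plus the number of earlier elements incomparable with $z_j$. By the choice of the list,
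\begin{equation}\label{eq:lip}
 \rho(z_j)\le j\qquad\text{and}\qquad \rho(z_j)\le\rho(z_i)+j-i\quad\text{for } i\le j .
\end{equation}

\begin{definition}[windows]
Cut the list into windows, starting from its end. If $z_j$ is the last element not yet covered, the next window consists of the $\lceil\rho(z_j)/2\rceil$ consecutive elements ending with $z_j$. We call $z_j$ the anchor of this window. The size of the window containing $x$ is denoted by $\ell(x)$.
\end{definition}

A window of size $\ell$ with anchor $z_j$ has two properties.
\begin{description}
\item[(W1)] $\rho(z_j)\le2\ell$.
\item[(W2)] Each element $x$ of the window is incomparable with at least $\ell-1$ elements of earlier windows. In particular, $\ell(x)\le r(x)$.
\end{description}
For (W2), the earlier windows have $j-\ell$ elements, and at most $|\dn z_j|-1=j-\rho(z_j)$ of them precede $x$ in $P$. This leaves at least $\rho(z_j)-\ell\ge\ell-1$.

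The next two lemmas show that $\ell(x)$ is typically not much smaller than $r(x)$. Let $r^+(x)=r(x)-\rho(x)$ be the number of later elements incomparable with $x$.

\begin{lemma}\label{lem:weak}
For positive integers $m$ and $M$, at most $8mn/M$ elements satisfy both $\rho(x)\le m$ and $r^+(x)\ge M$.
\end{lemma}

\begin{proof}
We may assume $M\le n$. Cut the list into at most $2n/M$ intervals of length at most $M$. Let $B\neq\emptyset$ be the set of such elements in one interval, and let $z_j$ be the last of them. It suffices to prove $|B|\le4m$.

Let $x\in B$. Since $r^+(x)\ge M$, some element after $z_j$ is incomparable with $x$. Let $z$ be the first one. The elements strictly between $z_j$ and $z$ in the list belong to $\up x$, and $\up x$ is disjoint from $\dn z$. Therefore
\[
 j+1-m\ \le\ |\dn z_j|\ \le\ |\dn z|\ \le\ j+1-|\up x\cap\{z_1,\dots,z_j\}| .
\]
So $x$ has at most $m-1$ strict successors in $B$. It is also incomparable with at most $m-1$ earlier elements. Every pair in $B$ is counted in one of these two ways, whence $\binom{|B|}2\le2(m-1)|B|$ and $|B|\le4m$. \qed
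\end{proof}

\begin{lemma}\label{lem:windows}
$\sum_x\log\ell(x)\ge R-2\sum_x\log\log(2r(x))-31n$.
\end{lemma}

\begin{proof}
For an element $x$ let $i=\lfloor\log\rho(x)\rfloor+1$, so that $\rho(x)<2^i\le2\rho(x)$ and $i\le\log(2r(x))$. Let $e(x)$ be the number of integers $s\ge0$ with $r^+(x)\ge i^22^{i+s}$. Then $r^+(x)<i^22^{i+e(x)}$, and thus $r(x)\le4\rho(x)\,i^22^{e(x)}$. By Lemma \ref{lem:weak},
\[
 \sum_xe(x)\le\sum_{i\ge1}\sum_{s\ge0}\frac{8n}{i^22^s}\le27n .
\]
Hence $R\le\sum_x\log\rho(x)+2\sum_x\log\log(2r(x))+29n$.

Now let a window of size $\ell$ follow one of size $\ell'$, with $\ell'=0$ for the first window. By (\ref{eq:lip}) and (W1), its elements have $\rho(x)\le2\ell'+\ell$. Summing over windows gives $\sum_x\rho(x)/\ell(x)\le3n$. By concavity, $\sum_x\log(\rho(x)/\ell(x))\le n\log3\le2n$. \qed
\end{proof}

\subsection{Segments}

A window is \emph{large} if its size $\ell$ is at least $2^{10}$. In that case put $t(\ell)=\lfloor\ell/\log^3\ell\rfloor$, so that $1\le t(\ell)\le\ell-1$. The random labels in the next proof adapt a device from low-diameter graph decompositions \cite{ls,mpx}.

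\begin{lemma}\label{lem:segments}
By reordering elements inside windows, one can obtain a linear extension $L_0$ in which every large window, of size $\ell$, contains disjoint intervals, called segments, such that:
\begin{enumerate}
\item there are at most $4\log^2\ell$ segments in the window;
\item they cover all but at most $4\ell/\log\ell$ of its elements;
\item for each segment $S$, at least $t(\ell)$ elements of $P$ come before $S$ in $L_0$ and are incomparable with every element of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be a large window, and put $\lambda=\log\ell$, $t=t(\ell)$ and $h=\lceil\lambda^2\rceil\le2\lambda^2$. Give the elements of $W$ independent nonnegative integer labels, each being at least $i$ with probability $(1-1/\lambda)^i$. For $x\in W$ let $f(x)$ be the largest label in $\up x\cap W$. Call $x$ \emph{rooted} if exactly one element of $\up x\cap W$ has this label, and call that element its root.

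The probability of label $i+1$ is $1-1/\lambda$ times that of label $i$. So for each $v\in\up x\cap W$, the probability that $v$ alone attains the maximum is at least $1-1/\lambda$ times the probability that $v$ attains it. Summing over $v$, we see that $x$ is rooted with probability at least $1-1/\lambda$. By Markov's inequality, with probability at least $1/2$ at most $2\ell/\lambda$ elements are not rooted. The probability that some label is at least $h$ is at most $\ell e^{-\lambda}=(2/e)^\lambda<1/2$. We can thus fix labels below $h$ for which at most $2\ell/\lambda$ elements are not rooted.

A \emph{level} is the set of elements with a given value of $f$. A \emph{cluster} is the set of rooted elements with a given root, and it lies in one level. If $x\prec y$ in $W$, then $f(x)\ge f(y)$. If moreover $f(x)=f(y)$ and $x$ is rooted, then $y$ is rooted and has the same root. Hence different clusters in a level are mutually incomparable, and the following listing respects $P$. List the levels by decreasing $f$. In each level put the elements that are not rooted first, followed by the clusters $C_1,C_2,\dots$ in any order. Inside each of these groups keep the old order.

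If a level has fewer than $t$ rooted elements, take no segment from it. Otherwise let $a$ be least with $|C_1|+\dots+|C_a|\ge t$. Take $C_a$ as one segment and $C_{a+1}\cup C_{a+2}\cup\cdots$, if nonempty, as another. For the second segment, $C_1\cup\dots\cup C_a$ witnesses (3). For the first, let $v$ be its root. By (W2), at least $t$ elements of earlier windows are incomparable with $v$. Since $C_a\subseteq\dn v$, they are incomparable with all of $C_a$.

There are at most $2h$ segments. Each level loses fewer than $t$ rooted elements, so at most $2\ell/\lambda+ht\le4\ell/\lambda$ elements are uncovered. \qed
\end{proof}

\subsection{Carrying elements across segments}

Let $S$ be a segment in a window of size $\ell$. Among the elements that come before $S$ in $L_0$ and are incomparable with all of $S$, let $F(S)$ consist of the \emph{last} $t(\ell)$. Let $Y$ be the union of all the sets $F(S)$.

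\begin{lemma}\label{lem:move}
There is a linear extension $L_1$ that orders $P\setminus Y$ as $L_0$ does and satisfies $L_0(x)-L_1(x)\ge t(\ell(x))$ for every $x\notin Y$ that lies in a segment.
\end{lemma}

\begin{proof}
For $x\notin Y$ let $\kappa(x)=L_0(x)$. For $y\in Y$ take the last segment $S$ with $y\in F(S)$, and let $\kappa(y)=\frac12+\max_{x\in S}L_0(x)$. Thus $\kappa\ge L_0$ everywhere. Let $L_1$ list the elements by increasing $\kappa$, breaking ties by $L_0$.

We must check that $y\prec z$ implies $\kappa(y)\le\kappa(z)$. This is clear for $y\notin Y$. Otherwise let $S$ be the segment defining $\kappa(y)$. Then $z\notin S$, because $y$ is incomparable with all of $S$. If $z$ comes after $S$, then $\kappa(z)\ge L_0(z)>\kappa(y)$. If $z$ comes before $S$, it is incomparable with all of $S$, since otherwise $y$ would precede an element of $S$. As $z$ is later than $y$, it belongs to $F(S)$, and again $\kappa(z)\ge\kappa(y)$.

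Finally let $x\in S\setminus Y$ for a segment $S$. Every element after $x$ in $L_0$ remains after it in $L_1$, and all elements of $F(S)$ pass from before $x$ to after it. \qed
\end{proof}

We will give up the entropy of the elements of $Y$. Although they are few, they could lie in windows much larger than those that selected them. The next lemma bounds this loss.

\begin{lemma}\label{lem:loss}
$\sum_{y\in Y}\log\ell(y)\le17n$.
\end{lemma}

\begin{proof}
Say that a window $W$ \emph{picks} $y$ if $y\in F(S)$ for a segment $S\subseteq W$. Only large windows pick elements, and by Lemma \ref{lem:segments}(1) each picks at most $4|W|/\log|W|\le|W|$. If $y$ is picked by a window with $|W|^3\ge\ell(y)$, charge $\log\ell(y)\le3\log|W|$ to that window. These charges total at most $12n$.

Fix a window $V$ and let $m=\lfloor|V|^{1/3}\rfloor$. Every uncharged element of $V\cap Y$ is picked by a later window of size at most $m$. Let $W_1,W_2,\dots$ be all the windows of size at most $m$ after $V$, in order. The first $m$ of them pick at most $m^2$ elements.

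Suppose there are more, and let $u_1,\dots,u_m$ be the anchors of $W_1,\dots,W_m$. Let $y\in V\cap F(S)$ with $S\subseteq W_b$ and $b>m$. The set $F(S)$ has at most $m$ elements and contains $y$, so it misses some $u_a$. In $L_0$ this anchor lies between $y$ and $S$. By the definition of $F(S)$, it must precede an element of $S$ in $P$. Since $y$ does not, $y$ is incomparable with $u_a$. By (W1), at most $2m^2$ elements of $V$ are incomparable with one of $u_1,\dots,u_m$.

The uncharged elements of $V$ therefore contribute at most $3|V|^{2/3}\log|V|\le5|V|$. Summing over $V$ completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:entropy}]
Apply Lemma \ref{lem:interp} to $L_0$, $L_1$ and $X=P\setminus Y$, with $\tau$ uniform. Let $G$ be the set of elements of $X$ that lie in segments. By (\ref{eq:spread}), Lemma \ref{lem:move} and (W2), each $x\in G$ has
\[
 H(L_\tau(x))\ge\log t(\ell(x))\ge\log\ell(x)-3\log\log(2r(x))-1 .
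\]
The elements outside $G$ contribute at most $31n$ to $\sum_x\log\ell(x)$. Indeed, windows that are not large contribute at most $10n$, uncovered elements of large windows at most $4n$, and $Y$ at most $17n$. Hence
\[
 \Phi(L_\tau)\ge\sum_x\log\ell(x)-3\sum_x\log\log(2r(x))-32n,
\]
and Lemma \ref{lem:windows} gives the theorem. \qed
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $P$ be a finite poset that is not a chain, and let $\mu=R/n^*$. Every $P$-sorting network has depth at least $\log\Delta$ and size at least
\[
 \max\left\{\frac R{512},\ \frac R2\Bigl(1-\frac{5\log(1+\mu)+63}{\mu}\Bigr)\right\}.
\]
Every min/max circuit that sorts the admissible inputs has at least $R/512$ gates, and at least twice the second expression.
\end{theorem}

\begin{proof}
The key on wire $x$ must be able to reach $r(x)$ outputs, and in depth $d$ it can reach at most $2^d$. This proves the bound on depth.

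Apply Theorem \ref{thm:entropy} after deleting the fixed elements, and then reinsert them, which does not change $\Phi$. By concavity,
\begin{equation}\label{eq:phi}
 \Phi(L)\ge n^*\bigl(\mu-5\log(1+\mu)-63\bigr).
\end{equation}
Lemma \ref{lem:paths} now gives the second expression for networks, and twice that for circuits. For $\mu\ge256$ this expression is at least $R/4$. For $\mu<256$, note that every input that is not fixed enters a comparator or gate, so there are at least $n^*/2\ge R/512$ of them. \qed
\end{proof}

\begin{remark}
A doubly logarithmic loss in Theorem \ref{thm:entropy} is unavoidable. We use posets of the kind constructed by Fox \cite{fox}. Take a bounded-degree expander on $w$ vertices and at least $\log w$ copies of its vertex set. Put $(i,u)\prec(i',v)$ if $i<i'$ and $\mathrm{dist}(u,v)\le i'-i$. All ranges are $\Theta(w\log w)$.

The part of an ideal in copy $i$ contains the closed neighbourhood of its part in copy $i+1$. By expansion, the parts shrink geometrically once their size is at most $w/2$, and so do their complements in the opposite direction. Thus two ideals of equal size differ in $O(w)$ elements. Summing over prefixes gives $\sum_x|L(x)-L'(x)|=O(nw)$ for any two linear extensions. An integer variable at mean distance $a$ from a fixed point has entropy at most $\log(1+a)+O(1)$. So every random extension has $\Phi(L)\le n\log w+O(n)=R-n\log\log w+O(n)$.
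\end{remark}

\section{Selection from two chains}

Let $P$ be the union of disjoint chains $A=(a_0\prec a_1\prec\cdots)$ and $B=(b_0\prec b_1\prec\cdots)$, with arbitrary relations between them. Let $w_j$ be the number of ideals of size $j$, and put $T_k=\sum_{j=1}^k\log w_j$.

An ideal of size $j$ is determined by the number of its elements in $A$. Let $lo_j$ and $hi_j$ be the least and greatest such numbers. Every value $\alpha$ between them occurs. Indeed, the first $\alpha$ elements of $A$ have at most $j-hi_j\le j-\alpha$ predecessors in $B$, and the first $j-\alpha$ elements of $B$ have at most $lo_j\le\alpha$ predecessors in $A$. Thus $w_j=hi_j-lo_j+1$. A proper ideal can be enlarged by one element and a nonempty one can be reduced by one. So both $lo_j$ and $hi_j$ increase in steps of 0 or 1, and $w_j\le w_{j-1}+1$.

\begin{theorem}\label{thm:two}
If $P$ is covered by two chains and $1\le k\le n$, then the minimum size of a $(P,k)$-selection network lies between $\frac12T_k$ and $\frac12T_k+O(k)$.
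\end{theorem}

\begin{proof}
\emph{Lower bound.} For $\tau$ uniform in $[0,1)$ let
\[
 \alpha_j=\lfloor(1-\tau)\,lo_j+\tau(hi_j+1)\rfloor .
\]
Then $\alpha_j$ is uniform on $\{lo_j,\dots,hi_j\}$, and $\alpha_{j+1}-\alpha_j\in\{0,1\}$. The corresponding ideals are nested and define a random linear extension $L$. The element in position $j$ determines $\alpha_j$, so $H(L^{-1}(j))\ge\log w_j$. Now apply Lemma \ref{lem:paths}.

\emph{Construction.} Let $K$ be the least power of two with $K\ge k$. Truncate or pad each chain to length $K$. The padding keys are smaller than all real keys and have a fixed order among themselves. Call the resulting poset $Q$.

We recall Batcher's odd-even merger \cite{batcher}. For $q=1,2,4,\dots,K$ and $0\le c<q$, a submerger $M(q,c)$ sorts the elements whose indices are congruent to $c$ modulo $q$. For $q=K$ it is a single comparator. For $q<K$ it interleaves the outputs of $M(2q,c)$ and $M(2q,c+q)$, and its last layer compares positions $(2,3),(4,5),\dots$. Denote by $(q,c,p)$ the comparator on positions $p,p+1$ in the last layer of $M(q,c)$.

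From $M(1,0)$ delete the comparators that have no path to the first $k$ outputs. The first $k'$ outputs of a submerger use only the first $\lfloor k'/2\rfloor+1$ outputs of each half, so the remaining comparators have
\begin{equation}\label{eq:trunc}
 p\le k/q+2 .
\end{equation}
Next, replace by fixed wiring every comparator that has the same outcome on all linear extensions of $Q$. This removes all comparators entered by padding keys, and leaves a $(P,k)$-selection network.

\emph{Size.} Linear extensions are connected by exchanges of adjacent elements. So a surviving comparator has different outcomes on two extensions that differ by exchanging an adjacent incomparable pair $a_u,b_v$. In the full merger, the two runs differ only in the exchange of these two keys until the keys first meet, and they coincide afterwards. Our comparator is therefore the place of this first meeting.

Let $q$ be the largest power of two, at most $K$, that divides $u-v$, and let $c=u\bmod q$. Then $M(q,c)$ is the smallest submerger containing both keys. They cannot meet before its last layer, and they must meet there because it sorts both inputs. They leave this layer at their ranks within $M(q,c)$. Hence the comparator is $(q,c,p)$, where
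\[
 J:=u+v=2c+q(p-1).
\]
If $J\ge k$, then $p>k/q-1$. By (\ref{eq:trunc}), this leaves at most three comparators in each of the $2K-1$ submergers, or $O(k)$ in all.

Now fix $J<k$. The value of $q$ determines the comparator: for $q=K$ we have $c=u=J/2$, and for $q<K$ we have $u-v\equiv q\pmod{2q}$, so $c\equiv(J+q)/2\pmod q$. If $J$ is odd, then $q=1$. If $J$ is even, then $q$ is determined by the 2-adic valuation of $u-J/2$.

Since $a_u$ and $b_v$ are incomparable, adding either one to $\{a_0,\dots,a_{u-1}\}\cup\{b_0,\dots,b_{v-1}\}$ gives an ideal of $P$. Thus $lo_{J+1}\le u<hi_{J+1}$. Among at most $w$ consecutive integers, at most one is divisible by $2^{\lceil\log w\rceil}$, so at most $\log w+2$ valuations occur. Altogether the size is at most
\[
 \sum_{j\le k,\ j\text{ odd}}\log w_j+O(k).
\]
Finally, $w_j\le2w_{j-1}$ gives $\log w_j\le\frac12(\log w_j+\log w_{j-1}+1)$. As $w_0=1$, the size is at most $\frac12T_k+O(k)$. \qed
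\end{proof}

The random extension in this proof shows that $T_n\le\Phi(L)\le R$. After deleting fixed elements we obtain a $P$-sorting network of size $R/2+O(n^*)$. So the leading constant in Theorem \ref{thm:lower} cannot be improved.

\begin{corollary}
For posets covered by two chains, the minimum size of a $P$-sorting network is $(\frac12+o(1))R$ as $R/n^*\to\infty$.
\end{corollary}

The pairwise merger selects the $k$ largest keys, in order, from sorted sequences $\langle l_1,\dots,l_k\rangle$ and $\langle r_1,\dots,r_{k/2}\rangle$ with $l_i\ge r_i$. Here $w_j=\lfloor j/2\rfloor+1>j/2$ for $j\le k$, and so $T_k\ge\log k!-k\ge k\log k-k\log(2e)$.

\begin{corollary}
For $k\ge2$ a power of two, every pairwise merger has at least $\frac12k\log k-1.23k$ comparators. The merger of \cite{kp}, of size $\frac12k\log k$, is thus asymptotically optimal.
\end{corollary}

\section{Unit propagation and sizes of encodings}

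In a SAT instance, the poset describes implications among the variables being counted: $x\prec x'$ means $x'\Rightarrow x$. The sets of true variables that respect these implications are exactly the ideals.

\begin{definition}[counter]
A $P$-counter is a CNF formula with input variables $x\in P$, separate output variables $y_1,\dots,y_n$ and any auxiliary variables, with the following property. When the variables of an ideal $I$ are set to true, unit propagation reaches no conflict and sets $y_j$ to true exactly for $j\le|I|$.
\end{definition}

\begin{theorem}
The minimum number of literal occurrences in a $P$-counter is $\Theta(n+R)$.
\end{theorem}

\begin{proof}
For the upper bound, encode each comparator of Network \ref{net:main}, with inputs $a,b$ and outputs $c,d$, by the clauses $a\Rightarrow c$, $b\Rightarrow c$ and $a\wedge b\Rightarrow d$ \cite{asin}. Link each final wire to its output variable by one implication. Propagation sets exactly the wires that carry 1.

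For the lower bound, let a counter have $s$ literal occurrences. Every $y_j$ occurs, so $s\ge n$. Given a linear extension $L$, run the initial propagation, and then for $j=1,\dots,n$ assert $L^{-1}(j)$ and propagate. Call this phase $j$. The variable $y_j$ becomes true in phase $j$. Each literal propagated in that phase comes from a clause in which another literal was falsified earlier in the same phase. Tracing back from $y_j$ gives an alternating path of literals and clauses that ends at $L^{-1}(j)$. A literal is set at most once and a clause propagates at most once, so these $n$ paths are simple and disjoint.

Consider the following random walk from $y_j$. At a literal with $o$ occurrences, it stops or enters one of the clauses containing that literal, each with probability $1/(o+1)\ge2^{-o}$. At a clause $C$, it moves to the negation of one of its literals, each with probability $1/|C|\ge2^{-|C|}$. Let $\pi_j(x)$ be the probability of stopping at $x$. By disjointness, $-\sum_j\log\pi_j(L^{-1}(j))\le2s$ for every $L$. Gibbs' inequality gives $\Phi(L)\le2s$ for every random $L$. Together with (\ref{eq:phi}) and $s\ge n$, this yields $s=\Omega(n+R)$. \qed
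\end{proof}

The theorem concerns formulas that provide all $n$ counting outputs. It gives no lower bound for encodings of a single cardinality constraint.

\section{Conclusions}

For comparator networks, sorting under a partial order costs $\Theta(\sum_x\log r(x))$: on average, each key pays for the logarithm of the number of positions open to it, however strongly the positions of different keys depend on one another. In particular, if a constant fraction of the inputs each remain incomparable with $n^{\Omega(1)}$ others, then the known inequalities save at most a constant factor over sorting from scratch. For two chains, a pruned odd-even merger is optimal for every $k$ up to $O(k)$ comparators.

Two questions remain open. The first is the leading constant for wider posets, which includes the unknown constant for ordinary sorting networks. The second is the size of $(P,k)$-selection networks for general $P$ and $k<n$, where the cost of discarding candidates must also be counted.

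\end{document}
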